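# Knows what it skips: a noise threshold for self-aware learning across unobserved steps

Claude

*Autonomous unpublished manuscript*

**Abstract** Factored Markov decision processes of bounded degree are KWIK ("knows what it knows") learnable with a polynomial bound. We ask whether this remains true for an agent that repeats each action and sees only every second state. The answer depends on the amount of noise, and the dividing line can be found exactly. Suppose each of $n$ state variables has at most $D$ parents and $K$ children, and is reset to a uniform value with probability $1-\rho$ at every step. If $\rho(D-1)(K-1)<1$, the two-step model is efficiently KWIK-learnable over every fixed alphabet. If $\rho(D-1)(K-1)>1$, then for every $\eta>0$ there is a fixed alphabet over which it can require $2^{n^{1-\eta}}$ "I don't know" answers, even when the structure is known. For any fixed number of skipped steps, the threshold has order $1/(DK)$. We derive consequences for exploration, structure learning, and the computational cost of passive learning.

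**Keywords** Reinforcement learning · Knows What It Knows (KWIK) · Factored MDPs · Frame skipping · Composition · Randomized encodings

## 1 Motivation

A KWIK learner must either predict accurately or answer "I don't know" ($\perp$), and it may give the second answer only a bounded number of times. Much of the value of this framework, introduced by Li et al. (2011), comes from its rules for combining learners. Inputs can be partitioned, outputs can be placed side by side, and hypothesis classes can be merged. Stacking these rules yields polynomial bounds for factored Markov decision processes (MDPs), with known or unknown structure.

None of the rules places two learners *in series*, with the intermediate value unobserved. Reinforcement learning meets this operation routinely, because agents often repeat an action and skip the intervening frames (Mnih et al. 2015; Kalyanakrishnan et al. 2021). Such an agent still faces a fully observable MDP, whose transition function is a power of the original one. We therefore ask: *is the square of a factored transition function KWIK-learnable?*

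There are reasons to expect so. Squaring adds no parameters, and each output still depends on a constant number of inputs. However, the outputs are now correlated through the skipped state. We show that these correlations can conceal a password of nearly linear length, and we determine how much noise is needed to destroy every such password. The two-step model is learnable when

$$\lambda:=\rho(D-1)(K-1)$$

is below 1, and it can be nearly as hard as an unstructured MDP when $\lambda$ is above 1.

Section 2 shows the difficulty in a noise-free example. Section 3 gives definitions and discusses earlier work. Section 4 presents the learning algorithms, and Sect. 5 the matching hardness result. Section 6 treats exploration, unknown structure, and passive learning. Section 7 lists open problems.

## 2 A frame-skipping example

Take binary variables $x_i,g_i,r_i,y_i$ for $i=1,\dots,k$, with indices modulo $k$, and an unknown password $\theta\in\{0,1\}^k$. In one step, each $x_i$ keeps its value, each $g_i$ and $r_i$ becomes a fresh fair coin, and

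$$y_i'=g_i\oplus g_{i+1}\oplus r_i\,(x_i\oplus\theta_i).$$

An agent that sees every state reads off $\theta_i$ from any transition with $r_i=1$.

Now hide every second state. The coins that produced the visible $y$ are no longer seen. The vector $(g_i\oplus g_{i+1})_i$ is uniform over strings of even parity, so $y$ has this distribution when $x=\theta$. When $x\ne\theta$, some coin $r_i$ randomizes the parity and $y$ is uniform over all strings. Every wrong guess thus produces the same distribution, and the learner must say $\perp$ about $2^k$ times. This is the difficulty that Li et al. (2011) identify for conjunctions, although no variable has more than four parents.

The example is fragile. If each $y_i$ is reset with probability $1-\rho$, the bias of the parity falls to at most $\rho^k$ and can be ignored. The real question is whether a password can survive a constant amount of noise on every variable while remaining perfectly hidden.

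## 3 Formal definition and related work

### 3.1 KWIK learning of distributions

We write $|P-Q|=\frac12\|P-Q\|_1$ for total variation distance, and $P_A$ for the marginal of $P$ on a set $A$ of coordinates.

A hypothesis maps inputs to distributions. An adversary fixes a target in a known class and presents inputs one at a time, possibly adaptively. The learner either predicts a distribution or says $\perp$, in which case it observes a fresh sample from the target's distribution at that input. The learner has *KWIK bound* $B$ if, with probability at least $1-\delta$, every prediction has error less than $\epsilon$ and at most $B$ answers are $\perp$. We call it *efficient* if it takes polynomial time per step and its predictions are polynomial-time samplers.

All our KWIK lower bounds use the following standard argument.

**Lemma 1** *Suppose there are hypotheses $h_1,\dots,h_J$, inputs $x_1,\dots,x_J$, and distributions $Q,Q'$ with $|Q-Q'|\ge2\epsilon$, such that $h_j(x_j)=Q'$ and $h_j(x_i)=Q$ for $i\ne j$. If $\delta\le1/8$, every KWIK bound is at least $(J-1)/2$, even for randomized learners.*

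*Proof* Present $x_1,\dots,x_{J-1}$ in order. The run up to and including the $j$th answer has the same law under $h_j$ and $h_J$, and no prediction is accurate for both. Under $h_J$, the $j$th answer therefore differs from $\perp$ with probability at most $2\delta$. By Markov's inequality, more than half of the answers are $\perp$ with probability at least $1-4\delta>\delta$. □

### 3.2 Skipped factored models

A state consists of $n\ge2$ variables, each taking one of $N$ values. A *structure* $\mathcal P$ assigns to each variable $i$ a set $\mathcal P(i)$ of at most $D$ parents, so that no variable has more than $K$ children. We assume $D,K\ge2$. There are $m$ actions, and

$$T(s'\mid s,a)=\prod_{i=1}^nT_i\big(s'[i]\mid s[\mathcal P(i)],a\big).$$

As is common for factored MDPs (Osband and Van Roy 2014), an action may additionally carry a vector of *action bits*, of which each $T_i$ reads at most one, specified by the structure. Our known-structure algorithms allow action bits. Among the lower bounds, only Theorem 5 uses them.

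**Definition 1** The transition function has *fidelity* $\rho\in(0,1]$ if every entry of every table $T_i$ is at least $(1-\rho)/N$. Let $T^\tau(\cdot\mid s,a)$ be the law of the state after action $a$ is repeated $\tau$ times from $s$. The class $\mathcal H^\tau(\mathcal P,N,\rho)$ consists of all $T^\tau$ for which $T$ has structure $\mathcal P$ and fidelity $\rho$.

Equivalently, $T_i=\rho\bar T_i+(1-\rho)/N$ for an arbitrary table $\bar T_i$. At each step, each variable is independently *clean* with probability $\rho$ and follows $\bar T_i$. Otherwise it is *reset* to a uniform value. The learner is not told which variables were reset.

We treat $D,K,N,\rho,\tau$ as known constants. A KWIK bound is *polynomial* if it is at most $m(n/\epsilon)^{O(1)}\ln(2m/\delta)$.

### 3.3 Related models

- *Factored MDPs* admit polynomial sample and regret bounds (Kearns and Koller 1999; Strehl et al. 2007; Li et al. 2011; Osband and Van Roy 2014; Rosenberg and Mansour 2021). These rely on a factorization of the observed transition, which $T^2$ generally lacks. Kalyanakrishnan et al. (2021) analyze the value lost by repeating actions; our concern is the cost of learning the repeated model.
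- *Causal networks with hidden confounders* are the closest precedent. Acharya et al. (2018) learn such networks when the confounded components are bounded, and prove a lower bound exponential in the component size. Section 2 is an instance of that phenomenon. In a two-step model, one component can contain all $n$ variables. We know of no earlier subexponential KWIK bound for these models at constant fidelity, and no earlier superpolynomial lower bound that tolerates constant noise.
- *Noisy circuits* can be simulated when the noise breaks them into small pieces (Aharonov 2000; Rajakumar et al. 2025). Algorithm 1 uses this percolation idea, in a setting where the circuit is unknown.
- *Locally indistinguishable distributions* are hard to learn from local statistical queries, even in the presence of noise (Kumar et al. 2026). Our sample lower bounds apply to all learners. Risteski and Vuong (2026) study a computational phase transition in learning to sample from Ising models.
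- *Randomized encodings* reveal the value of a function and nothing else. Our lower bound starts from the programs of Barrington (1989), their shortening by Cleve (1991) and Cai and Lipton (1994), and their randomization by Kilian (1988); see also Applebaum et al. (2006). Using repeated voting in the spirit of von Neumann (1956), we make this encoding work at every noise level at which Algorithm 1's condition strictly fails.

## 4 Some KWIK-learnable skipped models

Throughout this section, $P=T^\tau(\cdot\mid s,a)$ denotes the target distribution at the current input.

### 4.1 Small marginals

The first building block applies the `input partition` and `dice learning` algorithms of Li et al. (2011).

**Problem 1** *Let $\mathcal F$ be a family of sets of at most $\ell$ variables. The* `marginal learning` *algorithm predicts all marginals $P_A$, $A\in\mathcal F$, to within $\alpha$, with KWIK bound $Zt_0$, where*

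$$Z=|\mathcal F|\,m\,(2N)^{D^\tau\ell},\qquad t_0=\left\lceil\frac{N^\ell+\ln(Z/\delta)}{2\alpha^2}\right\rceil .$$

The marginal $P_A$ depends only on the choice among the $m$ actions, at most $D^\tau\ell$ state variables, and at most $D^\tau\ell$ action bits. Call a set $A$, together with a setting of these quantities, a *cell*. There are at most $Z$ cells.

The algorithm says $\perp$ if some cell matching the input has fewer than $t_0$ observations, and files the new observation in every such cell. Otherwise it reports the empirical marginals. The observations filed in a cell are independent draws from its marginal. By Hoeffding's inequality and a union bound over events, a full cell is inaccurate with probability at most $2^{N^\ell}e^{-2t_0\alpha^2}\le\delta/Z$.

The bound is polynomial whenever $\ell=O(\ln(n/\epsilon))$ and $|\mathcal F|$ and $1/\alpha$ are $(n/\epsilon)^{O(1)}$. To bound $|\mathcal F|$ we use a standard fact: in a graph of maximum degree $\Delta$, at most $(e\Delta)^{j-1}$ connected sets of size $j$ contain a given vertex (see Borgs et al. 2013).

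### 4.2 Two steps

**Theorem 1** *If $\lambda<1$, then for every $N$ and every structure $\mathcal P$, Algorithm 1 efficiently KWIK-learns $\mathcal H^2(\mathcal P,N,\rho)$ with a polynomial bound.*

Let $\Gamma$ be the graph that joins two variables when they share a parent. Let $U$ be the $N\times N$ matrix with all entries $1/N$, so that resetting is the channel $\Lambda=\rho I+(1-\rho)U$. Its inverse is $\rho^{-1}(I-(1-\rho)U)$, whose $\ell_1$ operator norm is at most $2/\rho$.

**Algorithm 1** `Two-step learning`

1. Set $\ell=\lceil 2(K+\ln(4n/\epsilon))/(1-\lambda)^2\rceil$ and $\alpha=\epsilon(\rho/2)^\ell/(8n)$.
2. Run `marginal learning` on the connected sets of $\Gamma$ of size at most $\ell$. If it says $\perp$, say $\perp$.
3. For each estimate $\hat P_A$, let $\mu_A$ be the signed measure obtained by applying $\Lambda^{-1}$ to every coordinate. Let $\mu_A'$ be its positive part, normalized.
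4. Predict the following sampler. Put each variable into a set $S$ independently with probability $\rho$. If a component of $\Gamma[S]$ has more than $\ell$ vertices, output any state. Otherwise draw each component $A$ independently from $\mu'_A$, and draw the variables outside $S$ uniformly.

The analysis rests on the components being small.

**Lemma 2** *If $\lambda<1$, then $\Gamma[S]$ has a component with more than $\ell$ vertices with probability at most $n\exp(K-(1-\lambda)^2\ell/2)$.*

*Proof* Explore the component of a fixed vertex. Processing a vertex means testing all its untested neighbors for membership in $S$. The first vertex has at most $D(K-1)$ neighbors. A later vertex was discovered through one of its parents, all of whose children have already been tested, so it has at most $b=(D-1)(K-1)$ untested neighbors.

If the component has more than $\ell$ vertices, the first $\ell$ processed vertices produce at least $\ell$ successes in at most $b\ell+K-1$ independent tests. With $t=1-\lambda$, the exponential Markov inequality bounds the probability of this by

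$$e^{t(\lambda\ell+K)}(1+t)^{-\ell}\le \exp\big(K+\ell(t\lambda-t+t^2/2)\big)=e^{K-t^2\ell/2}.$$

A union bound over the starting vertex completes the proof. □

*Proof of Theorem 1* Let $\bar P$ be the law of the final state if every variable is clean in the second step. Then $P$ is obtained by drawing from $\bar P$, drawing $S$ independently, and resetting the variables outside $S$. In particular, $P_A$ is $\bar P_A$ with $\Lambda$ applied to each coordinate.

The variables of the skipped state are independent given $(s,a)$, and distinct components of $\Gamma[S]$ have disjoint sets of parents. Hence $\bar P_S$ is the product of the $\bar P_A$ over the components $A$.

If the marginal estimates are accurate, then $\|\mu_A-\bar P_A\|_1\le2\alpha(2/\rho)^\ell$. The measure $\mu_A$ has total mass one. Writing $\mu_A^-$ for its negative part, we have

$$\|\mu'_A-\mu_A\|_1=2\|\mu_A^-\|_1\le\|\mu_A-\bar P_A\|_1 .$$

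Thus $|\mu'_A-\bar P_A|\le2\alpha(2/\rho)^\ell=\epsilon/(4n)$.

Couple the sampler with $P$ by using the same $S$. A large component occurs with probability at most $\epsilon/4$, and otherwise the at most $n$ components contribute a total error of at most $\epsilon/4$. Finally, $|\mathcal F|\le n(eDK)^\ell$ and $\ell=O(\ln(n/\epsilon))$, so the KWIK bound and the running time are polynomial. □

### 4.3 Any number of steps

Algorithm 1 uses only the noise of the last step. For longer skips, the same argument would require $\rho$ to be exponentially small in $\tau$. The noise in the skipped steps helps too, but it cannot be inverted, so a different argument is needed.

**Theorem 2** *If $\rho\le1/(121DK)$, then for every $\tau$, every $N$, and every structure $\mathcal P$, the class $\mathcal H^\tau(\mathcal P,N,\rho)$ has a polynomial KWIK bound.*

The degree of the polynomial depends on $\tau$ and $N$, but the condition on $\rho$ does not. The learner estimates a polynomial family of marginals and predicts with any model that fits them. We do not claim that this search is efficient. Appendix A shows that all such models are close, by comparing their cumulants.

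## 5 Hiding a password above the threshold

### 5.1 Statement

**Theorem 3** *Let $\lambda>1$, $\tau\ge2$, and $0<\eta<1$. There is an $N$ such that, for all large $n$, some structure $\mathcal P$ with one action has the following property. Every KWIK bound for $\mathcal H^\tau(\mathcal P,N,\rho)$ with $\epsilon\le2/5$ and $\delta\le1/8$ is at least $2^{n^{1-\eta}}$.*

Ignoring the structure gives a bound of $2^{O(n)}$, so the exponent is nearly optimal. Theorems 1 and 3 locate the threshold for $\tau=2$ exactly, in the worst case over constant alphabet sizes. Theorems 2 and 3 locate it within an absolute constant factor for every $\tau\ge2$.

### 5.2 Construction

**Programs.** Fix $r\ge2$. Let $G$ be the symmetric group on $\{0,\dots,2r+4\}$, with identity $1$, and fix a 3-cycle $\sigma$. A *program* of length $L$ is an expression

$$\Pi(x)=c_1\,\sigma^{x[i_1]}\,c_2\,\sigma^{x[i_2]}\cdots c_L\,\sigma^{x[i_L]}\,c_{L+1},\qquad x\in\{0,1\}^k,$$

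with constants $c_j\in G$. It *computes* a Boolean function $f$ if $\Pi(x)=\sigma^{f(x)}$ for all $x$. We build a network whose output reveals $\Pi(x)$ and nothing else about the constants.

**Wiring.** Let $H$ be a fixed finite hypergraph in which every edge has $D$ vertices and every vertex lies in $K$ edges. The network has *sections* $1,\dots,L$. Each is a disjoint union of copies of $H$, with $W$ vertices in total.

Independently mark each edge *in* with probability $\beta$, *out* with probability $\beta$, and *kept* otherwise. A vertex is an *in-port* if it lies in an edge marked in, and an *out-port* if it lies in an edge marked out. A virtual section $0$ consists of $W$ out-ports.

For each $j\ge1$, draw a uniformly random bijection between sections $j-1$ and $j$. A matched pair $(v,w)$ is a *link* if $v$ is an out-port and $w$ is an in-port. The marks and bijections form the *wiring*, which is drawn once and is public.

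**Variables.** A value is a pair (key, message) in $G\times\mathcal M$. The message alphabet $\mathcal M$ contains disjoint copies of $G$ and $G^D$, a blank symbol, and further unused symbols. Every variable draws a fresh uniform key at every step, so it remains to specify the messages of clean variables.

Each vertex $w$ in sections $1,\dots,L$ has a *wire* of variables $w^0,\dots,w^{\tau-1}$. The variable $w^0$ has no parents and is uniform. For $t\ge1$, the variable $w^t$ copies the message of $w^{t-1}$. Write $(g_w,\mu_w)$ for the value of $w^{\tau-1}$, and set $g_v=1$ in section $0$. The remaining variables are *probes*, which have no children:

- a kept edge $(v_1,\dots,v_D)$ has a probe with message $(g_{v_1}^{-1}g_{v_i})_{i\le D}\in G^D$;
- a link $(v,w)$ into section $j$ has a probe with message $g_v^{-1}c_j\,\mu_w\,g_w$ if $\mu_w\in G$, and blank otherwise;
- an out-port $v$ of section $L$ has a *terminal* probe with message $g_v^{-1}c_{L+1}$.

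Every variable has at most $D$ parents. A vertex feeds an incoming link only if one of its edges is marked in. It feeds an outgoing link or terminal only if another is marked out. Hence every variable has at most $K$ children. There are $O(LW)$ variables, and the structure does not depend on the constants $c_j$.

Let $s_x$ be a state in which $w^0$ has message $\sigma^{x[i_j]}$ for each vertex $w$ of each section $j$.

### 5.3 Analysis

Three lemmas are needed. The first and third are proved in Appendix B.

**Lemma 3** (Short programs) *Let $F(\theta,x)$ be a formula with $q$ leaves, built from NOT gates and AND gates of fan-in at most $r$, with at most $d$ AND gates on any path. There is an index sequence of length at most $4^dq$ such that, for every $\theta$, some program with this sequence computes $F(\theta,\cdot)$.*

**Lemma 4** (Hiding) *For every wiring there are efficiently samplable distributions $Q_\pi$, $\pi\in G$, such that $T^\tau(\cdot\mid s_x)=Q_{\Pi(x)}$ for all constants $c_j$ and all $x$.*

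*Proof* At time $\tau$, the wire variables and the keys of the probes are uniform and independent of the probe messages. Indeed, the wire messages then descend from values of $w^0$ at times $1,\dots,\tau$, whereas the probes read the message that descends from time $0$.

Let $\Pi_j=c_1\sigma^{x[i_1]}\cdots c_j\sigma^{x[i_j]}$, with $\Pi_0=1$. For $w$ in section $j$, put $\tilde g_w=\Pi_jg_w$, where $g_w$ is the key at time $\tau-1$. Outside section $0$, these shifted keys are independent and uniform.

Call a probe *faithful* if it is clean at time $\tau$ and, in the case of a link $(v,w)$, the $\tau-1$ copying steps that produced $\mu_w$ were also clean. Faithful edge, link, and terminal probes display, respectively,

$$(\tilde g_{v_1}^{-1}\tilde g_{v_i})_{i\le D},\qquad \tilde g_v^{-1}\tilde g_w,\qquad \tilde g_v^{-1}\,\Pi(x). \tag{1}$$

A reset probe displays a uniform message. If a link probe is clean but its wire was reset, then $\mu_w$ is uniform on $\mathcal M$ and is used by no other probe. That probe displays a uniform element of $G$ with probability $|G|/|\mathcal M|$ and a blank otherwise, independently of everything else.

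This describes the output using only the wiring and $\Pi(x)$. □

**Lemma 5** (Decoding) *If $\lambda>1$, there are choices of $\beta$, $H$, $\mathcal M$, and $c>0$, depending only on $D,K,\rho,\tau,r$, and a polynomial-time decoder with the following property. For every $\pi\in G$, given the wiring and one sample from $Q_\pi$, the decoder returns $\pi$ except with probability at most $2(L+1)e^{-cW}$ over the wiring and the sample.*

Take $W=O(\ln L)$ so that this probability is at most $1/40$. By averaging, some wiring has decoding error at most $1/20$ under both $Q_1$ and $Q_\sigma$. We fix such a wiring from now on. In particular, $|Q_1-Q_\sigma|\ge9/10$.

*Proof of Theorem 3* Choose $r$ with $\log_r4<\eta$, and let $k=\lceil n^{1-\eta}\rceil+2$. The predicate $x=\theta$ has a formula with $4k$ leaves and $\lceil\log_rk\rceil+2$ levels of AND gates. Lemma 3 gives $L=O(k^{1+\log_r4})$, so the network has $O(L\ln L)=o(n)$ variables. Pad it to $n$ with parentless uniform variables.

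The $2^k$ passwords give models with a common structure. By Lemma 4, the model for $\theta$ maps $s_\theta$ to $Q_\sigma$ and every other $s_x$ to $Q_1$. Lemma 1 gives the bound $(2^k-1)/2\ge2^{n^{1-\eta}}$. □

The large alphabet serves to reach the exact threshold. The hardness itself persists for binary variables, at every noise level, if the degrees are large enough. The proof is in Appendix C.

**Theorem 4** *For every $\rho\in(0,1]$ and $0<\eta<1$, there are $D$ and $K$ for which the conclusion of Theorem 3 holds with $N=2$ and $\tau=2$.*

## 6 Case studies in reinforcement learning

Table 1 summarizes the effect of skipping one frame.

**Table 1** Worst-case KWIK bounds for fixed $m$ and fixed small $\epsilon,\delta$. Lower bounds hold for a suitable constant $N$.

| Observed transition | Known structure | Unknown structure |
|---|---|---|
| One step (Li et al. 2011) | $n^{O(1)}$ | $n^{O(1)}$ |
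| Two steps, $\lambda<1$ | $n^{O(1)}$ | $n^{\Theta(\ln n)}$ |
| Two steps, $\lambda>1$ | at least $2^{n^{1-\eta}}$ | at least $2^{n^{1-\eta}}$ |

### 6.1 Exploration

Consider the MDP with transitions $T^\tau$, a known reward in $[0,1]$, and discount factor $\gamma$. The *sample complexity of exploration* counts the steps at which the agent's policy is not $\epsilon$-optimal. By Theorem 3 of Li et al. (2011), `KWIK-Rmax` achieves

$$O\!\left(\frac{B}{\epsilon(1-\gamma)^2}\ln\frac1\delta\,\ln\frac1{\epsilon(1-\gamma)}\right),$$

where $B$ is a KWIK bound for the transitions at accuracy $\Theta(\epsilon(1-\gamma)^2)$ and confidence parameter $\delta/4$. Theorems 1 and 2 therefore give polynomial sample complexity.

A KWIK lower bound need not imply that exploration is hard. With action bits, it does here, although the same models are polynomially learnable at $\tau=1$.

**Theorem 5** *Under the assumptions of Theorem 3, there are $N$, a known structure with action bits, and a known polynomial-time reward function with the following property at $\gamma=1/2$. For every agent there is a model in which, with probability at least $1/2$, the agent fails to be $1/8$-optimal on each of its first $2^{n^{1-\eta}}$ steps.*

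*Proof* Use the network of Theorem 3 with actions $a\in\{0,1\}^k$. For $w$ in section $j$, let the clean message of $w^1$ be $\sigma^{a[i_j]}$. The proof of Lemma 4 shows that the probes are distributed as in $Q_\sigma$ if $a=\theta$ and as in $Q_1$ otherwise, whatever the current state. The other variables are independent of the probes, with a law that does not depend on $\theta$.

Let the reward $R(s)$ be $1$ if the decoder returns $\sigma$ on $s$, and $0$ otherwise. Always playing $\theta$ has value at least $R(s)+19/20$. A policy that plays $\theta$ next with probability at most $1/2$ has value at most

$$R(s)+\tfrac12\big(\tfrac12+\tfrac1{20}\big)+\tfrac12,$$

which is smaller by more than $1/8$.

Run the agent for $2^{k-2}$ steps in the environment whose probes always follow $Q_1$. Call an action *touched* if, at some step, it is played or has conditional probability above $1/2$. At most $2^{k-1}$ actions are touched, so some $\theta$ is untouched with probability at least $1/2$. Every run that leaves $\theta$ untouched has the same probability in the model with password $\theta$, and all its steps are suboptimal there. □

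### 6.2 Unknown structure

For one-step models, the `noisy union` algorithm of Li et al. (2011) removes the need to know the structure at polynomial cost. For two-step models, no constant amount of noise permits this. Appendix D proves the following.

**Theorem 6** *Consider the union of $\mathcal H^2(\mathcal P,N,\rho)$ over all structures without action bits.*

1. *If $\lambda<1$, it has a KWIK bound of $m\,n^{O(\ln(n/\epsilon))}\ln(2m/\delta)$.*
2. *For every $\rho\in(0,1)$, every KWIK bound with $\epsilon\le2/5$ and $\delta\le1/8$ is $n^{\Omega(\ln n)}$, already for $N=4$, $D=K=2$, and $m=1$.*

### 6.3 Passive learning

A *passive learner* receives transitions whose start states are drawn independently from a fixed distribution. With probability at least $9/10$, it must output a sampler whose error, averaged over start states, is at most $1/10$. Polynomially many samples suffice at every fidelity, because rounding the tables gives a cover of the class whose log-cardinality is polynomial.

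For $\tau=2$ and $\lambda<1$, polynomial time suffices as well. Run Algorithm 1 with small constant $\epsilon$ and $\delta$, and freeze it at a uniformly random time among its first $1000B$ inputs. The frozen learner says $\perp$ on a fresh input with probability at most $1/1000$. Above the threshold, the problem becomes computationally hard.

**Corollary 1** *Suppose some pseudorandom function $F(\theta,x)$, secure against polynomial-size circuits, is computed by fan-in-two circuits of logarithmic depth. If $\lambda>1$ and $\tau\ge2$, then for some $N$ there is no polynomial-time passive learner for the classes $\mathcal H^\tau(\mathcal P,N,\rho)$, even given $\mathcal P$.*

Such functions exist under the decisional Diffie–Hellman assumption (Naor and Reingold 2004).

*Proof* Lemma 3 with $r=2$ gives programs of polynomial length for $F(\theta,\cdot)$, and hence networks with a common structure. By Lemma 4, an example $(x,F(\theta,x))$ with uniform $x$ can be converted into a transition from $s_x$ without knowing $\theta$. Train the learner on such transitions. For a fresh $x$, run its sampler at $s_x$ and decode. This predicts $F(\theta,x)$ with probability at least $\frac9{10}(\frac{19}{20}-\frac1{10})>\frac34$, contradicting pseudorandomness. □

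## 7 Conclusion and future work

KWIK learnability is not preserved by composition, even when a bounded-degree factored model is composed once with itself. Noise restores it, and for two steps the required amount is determined by $\rho(D-1)(K-1)$. The same boundary governs exploration with factored actions and, under a cryptographic assumption, the running time of passive learning. Four questions remain.

First, the alphabet in Theorem 3 grows as $\lambda$ approaches 1. We do not know the exact threshold for a fixed alphabet, such as $N=2$, or the complexity at $\lambda=1$.

Second, for $\tau\ge3$ the threshold is known only up to a constant factor, and Theorem 2 bounds samples but not time.

Third, Theorem 5 uses action bits and a reward that depends on many variables. Exploration may be easier when there are few actions and the reward is a sum of local terms.

Finally, the exponents in Theorems 1 and 2 are large. Their optimal values would indicate when it is worth paying to observe the skipped frames.

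## Appendix A: Proof of Theorem 2

### A.1 Cumulants control total variation

We use the algebraic formalism of Ruelle (1969), with signed measures as coefficients. Consider families $f=(f_A)_{A\subseteq[n]}$, where $f_A$ is a signed measure on the values of the variables in $A$. Define

$$(fg)_A=\sum_{A'\subseteq A}f_{A'}\otimes g_{A\setminus A'},\qquad \|f\|=\sum_A\|f_A\|_1 .$$

This is a commutative algebra with $\|fg\|\le\|f\|\,\|g\|$. Elements with $f_\emptyset=0$ are nilpotent, so the exponentials and logarithms below are finite sums. For a distribution $P$, let $\mathbf P=(P_A)_A$. The components of $\kappa(P)=\log\mathbf P$ are the *cumulants* of $P$.

**Lemma 6** *For all distributions $P$ and $Q$, we have $\|P-Q\|_1\le e^{\|\kappa(P)-\kappa(Q)\|}-1$.*

*Proof* We have $\mathbf Q-\mathbf P=E\,\mathbf P$, where $E=\exp(\kappa(Q)-\kappa(P))-1$. The component indexed by $[n]$ reads

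$$Q-P=\sum_AE_A\otimes P_{[n]\setminus A}.$$

Every marginal of $P$ has norm one, so $\|Q-P\|_1\le\|E\|$. □

### A.2 Cumulants decay

Unroll the network into nodes $(i,t)$ with $1\le t\le\tau$. Two nodes are adjacent if one is a parent of the other or if they share a parent among these nodes. The maximum degree is at most

$$\Delta=D+K+D(K-1)\le\tfrac32DK .$$

For a set $X$ of nodes, let $\mathrm{vis}(X)=\{i:(i,\tau)\in X\}$. A *polymer* is a connected set $X$ with $\mathrm{vis}(X)\neq\emptyset$. Two polymers are *incompatible* if their union is connected. Let $\mathcal F_\ell$ consist of the sets $\mathrm{vis}(X)$ for polymers with $|X|\le\ell$. Then $|\mathcal F_\ell|\le n(e\Delta)^\ell$.

We use the convergence theorem for cluster expansions (Kotecký and Preiss 1986), in the form given by Friedli and Velenik (2017, Chap. 5, Theorem 5.4). Let $\Xi$ be the sum of $\prod_X w_X$ over all families of pairwise compatible polymers. As a formal power series,

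$$\log\Xi=\sum_{j\ge1}\ \sum_{X_1,\dots,X_j}\varphi(X_1,\dots,X_j)\,w_{X_1}\cdots w_{X_j}. \tag{2}$$

The coefficients $\varphi$ are symmetric and vanish unless $X_1\cup\dots\cup X_j$ is connected. Suppose numbers $z_X\ge0$ satisfy, for every polymer $X'$,

$$\sum_{X\text{ incompatible with }X'}z_Xe^{|X|}\le|X'|. \tag{3}$$

The theorem states that then, for every $X_1$,

$$\sum_{j\ge1}j\sum_{X_2,\dots,X_j}|\varphi(X_1,\dots,X_j)|\,z_{X_2}\cdots z_{X_j}\le e^{|X_1|}. \tag{4}$$

**Lemma 7** *Let $\rho\le1/(121DK)$ and $P=T^\tau(\cdot\mid s,a)$. For every $i$ and every $\ell\ge1$,*

$$\sum_{A\ni i}\|\kappa_A(P)\|_1\le2,\qquad\sum_{A\notin\mathcal F_\ell}\|\kappa_A(P)\|_1\le ne^{-\ell}.$$

*Proof* Write the table of each node as $1/N+\rho(\bar T_i-1/N)$, and expand the product over all nodes. In a given term, call a node *active* if it takes the second summand.

Distinct components of the active set involve disjoint sets of nodes, even after their parents are included. Summing out the skipped values therefore factors the term. It becomes a product of uniform distributions on the inactive final variables and one signed measure $w_X$ on $\mathrm{vis}(X)$ for each component $X$. Summing absolute values from the last step backward gives $\|w_X\|_1\le(2\rho)^{|X|}$.

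Summing out an active node with no active child gives zero. Consequently, only components that are polymers contribute, and only polymers with $\mathrm{vis}(X)\subseteq A$ contribute to $P_A$. Let $u_i$ be the uniform distribution on variable $i$. Viewing $u_i$ and $w_X$ as elements of the algebra, and using $u_i^2=0$, we obtain

$$\mathbf P=\Xi\prod_i(1+u_i),\qquad\kappa(P)=\sum_iu_i+\log\Xi .$$

Identity (2) applies because the $w_X$ are nilpotent and commute.

Put $z_X=(2e\rho)^{|X|}$. Our assumption gives $2e^3\Delta\rho\le1/2$, so for every node $v$,

$$\sum_{X\ni v}z_Xe^{|X|}\le\sum_{j\ge1}(e\Delta)^{j-1}(2e^2\rho)^j\le\frac1{e\Delta}.$$

A polymer incompatible with $X'$ contains one of at most $(\Delta+1)|X'|$ nodes, so (3) holds. By (4) and symmetry, the sum of $|\varphi|\prod_b z_{X_b}$ over the tuples whose union contains $(i,\tau)$ is at most 1. This proves the first claim.

For the second, a nonzero term of (2) lives on the set $\mathrm{vis}(X_1\cup\dots\cup X_j)$. If this set is outside $\mathcal F_\ell$, then $\sum_b|X_b|>\ell$, and so $\|\prod_b w_{X_b}\|\le e^{-\ell}\prod_b z_{X_b}$. Summing over $i$ completes the proof. □

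### A.3 The learner

Set $\ell=\lceil\ln(8n/\epsilon)\rceil$, $\xi=\epsilon/(8|\mathcal F_\ell|)$, and $\alpha=\xi/(4(2e^2)^\ell)$. Run `marginal learning` on $\mathcal F_\ell$; its KWIK bound is polynomial. When it returns estimates, predict the distribution $Q$ of any model in the class whose marginals at the current input are within $\alpha$ of them. If the estimates are accurate, the true model qualifies, and $\|P_A-Q_A\|_1\le4\alpha$ for all $A\in\mathcal F_\ell$.

Fix such an $A$, and discard all components not indexed by subsets of $A$. This is a homomorphism of algebras. In its image,

$$\|\mathbf Q-\mathbf P\|\le2^\ell\cdot4\alpha,\qquad\|\mathbf P^{-1}\|\le e^{\|\kappa(P)\|}\le e^{2\ell},$$

where the last step uses Lemma 7. Hence $(\mathbf Q-\mathbf P)\mathbf P^{-1}$ has norm at most $\xi\le1/2$, and

$$\|\kappa_A(Q)-\kappa_A(P)\|_1\le\big\|\log\big(1+(\mathbf Q-\mathbf P)\mathbf P^{-1}\big)\big\|\le2\xi .$$

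In the full algebra, Lemma 7 now gives $\|\kappa(P)-\kappa(Q)\|\le2\xi|\mathcal F_\ell|+2ne^{-\ell}\le\epsilon/2$. By Lemma 6, $|P-Q|<\epsilon$. □

## Appendix B: Lemmas for Theorem 3

### B.1 Proof of Lemma 3

Programs can be concatenated and multiplied by constants. They can also be inverted without changing their length, since $\sigma^{-b}=t\sigma^bt$ for a suitable transposition $t$. All 3-cycles are conjugate in $G$.

We argue by induction on the formula. A leaf $x[i]$ is computed by $\sigma^{x[i]}$, and a leaf $\theta[i]$ by a constant. If $\Pi$ computes $f$, then $\sigma\Pi^{-1}$ computes its negation.

Consider the AND of $f_1,\dots,f_{r'}$, with $r'\le r$. Let $\sigma_j$ be a 3-cycle on $\{0,2j-1,2j\}$. Negation and conjugation give a program with value $\sigma_j^{1-f_j(x)}$. Let $\pi$ be the product of these programs. If every $f_j(x)=1$, then $\pi=1$. Otherwise the first nontrivial factor to act moves $0$ to a point fixed by all the other factors, so $\pi(0)\in\{1,\dots,2r\}$.

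Let $\sigma'$ and $\sigma''$ be 3-cycles on $\{0,2r+1,2r+2\}$ and $\{0,2r+3,2r+4\}$. Form the commutator of $\pi\sigma'\pi^{-1}$ and $\sigma''$. If $\pi(0)\ne0$, their supports are disjoint and the commutator is $1$. If $\pi=1$, their supports share exactly one point and the commutator is a fixed 3-cycle. A final conjugation turns this 3-cycle into $\sigma$.

The commutator uses each subprogram four times, which gives the length bound. No step makes the index sequence depend on $\theta$. □

### B.2 Proof of Lemma 5

We use the description of $Q_\pi$ from the proof of Lemma 4. Independently, edge and terminal probes are faithful with probability $\rho$, and link probes with probability $\rho^\tau$.

A probe is *readable* if its message has the correct type: $G^D$ for edge probes and $G$ for the others. It is *forged* if it is readable but not faithful. This has probability at most $\zeta=|G|^D/|\mathcal M|$.

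**Step 1: constants.** Choose $\beta>0$ with $(1-2\beta)\lambda>1$. Call an edge *open* if it is kept and its probe is faithful.

Consider first the infinite hypertree with edges of size $D$ and vertices of degree $K$. Condition on a specified edge at a vertex $v$ being marked out. The open cluster of $v$ is then a branching process with mean offspring $(1-2\beta)\lambda>1$, so it is infinite with some probability $p_\infty>0$. Each edge examined while exploring the cluster is independently marked in with probability $\beta$. An infinite cluster therefore almost surely contains infinitely many in-ports. Set

$$\omega=\beta p_\infty/4,\qquad\nu=\omega\rho^\tau/2,\qquad M=\lceil32/\nu^3\rceil .$$

There is a finite $d$ such that, with probability at least $2\omega$, the vertex $v$ is an out-port joined to at least $M$ in-ports by open paths of length at most $d$.

Finite bipartite graphs with degrees $K$ and $D$ on their two sides exist with arbitrarily large girth (Füredi et al. 1995). Let $H$ have such an incidence graph, with girth greater than $4d+4$. The preceding probability bound then holds at every vertex of $H$. Finally, choose $\mathcal M$ so large that $\zeta$ times the number of edges of $H$ is at most $\nu/16$.

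**Step 2: the decoder.** The decoder works through the sections in order. It assigns to some out-ports $v$ a *guess* $\hat g_v$ of the shifted key $\tilde g_v$. Every vertex of section $0$ gets the correct guess $1$.

An in-port $w$ of section $j$ receives a *vote* if it has a link $(v,w)$ whose probe is readable and $v$ has a guess. The vote is $\hat g_v$ times the probe's message.

For an out-port $v$ of section $j$, the decoder finds the vertices reachable from $v$ through edges with readable probes. If these include fewer than $M$ in-ports, it makes no guess. Otherwise it takes the first $M$ in a fixed order. It converts each of their votes into a vote for $\tilde g_v$ by multiplying the ratios in (1) along a path to $v$. It makes a guess if exactly one element of $G$ receives at least $\nu M$ votes.

Finally, each out-port $v$ of section $L$ with a guess and a readable terminal votes for $\hat g_v$ times the terminal's message. The decoder returns the most frequent vote.

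**Step 3: one vertex.** Call a section *sound* if at least $\omega W$ of its vertices have a correct guess and at most $\nu W/4$ have an incorrect one. Section $0$ is sound. Condition on everything up to section $j-1$, and suppose that section is sound. For convenience, draw the noise of a potential incoming link at every vertex of section $j$, whether or not the link exists.

Fix $v$ in section $j$. Except with probability $\nu/16$, its copy of $H$ has no forged edge probe. In that case the readable edges are the open edges, and votes are converted correctly. Condition also on the marks and edge-probe noise of section $j$. Suppose they give this event and make $v$ an out-port that reaches $M$ in-ports.

Call one of these in-ports *good* if its partner under the bijection has a correct guess and its link is faithful. Call it *bad* if its partner has an incorrect guess or its link is forged. Good in-ports vote correctly, and only bad ones can vote incorrectly. Each is good with probability at least $\omega\rho^\tau=2\nu$, and bad with probability at most $\nu/4+\zeta\le\nu/2$.

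The partners are sampled without replacement, and the link noise is independent. The good indicators therefore have nonpositive pairwise covariances, as do the bad ones, so each count has variance at most $M/4$. By Chebyshev's inequality, the probability of fewer than $\nu M$ good in-ports or at least $\nu M$ bad ones is at most

$$\frac1{4\nu^2M}+\frac1{\nu^2M}\le\frac\nu{16}.$$

Outside this event, the guess at $v$ is correct. Removing the conditioning on section $j$, we find

$$\Pr(v\text{ has an incorrect guess})\le\frac\nu8,\qquad\Pr(v\text{ has a correct guess})\ge2\omega-\frac\nu8\ge\omega+\frac\nu8 .$$

**Step 4: all sections.** The numbers of correct and incorrect guesses in section $j$ are functions of a uniform bijection and $O(W)$ independent marks, keys, and noise variables. Changing one of these variables affects only one copy of $H$. Swapping two values of the bijection affects at most two copies.

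Exposing the variables and the bijection one entry at a time thus gives martingales with $O(W)$ increments, each bounded by a constant (McDiarmid 1989). By Azuma's inequality, each count deviates from its mean by $\nu W/8$ in the unfavorable direction with probability at most $e^{-cW}$, for a constant $c>0$. Section $j$ is therefore sound except with probability $2e^{-cW}$.

If section $L$ is sound, the expected number of correct terminal votes is at least $\omega\rho W\ge2\nu W$. The number of incorrect votes is at most $\nu W/4$ plus the number of forged terminals, whose mean is at most $\nu W/16$. By Hoeffding's inequality, after decreasing $c$ if necessary, there are more than $\nu W$ correct votes and fewer than $\nu W$ incorrect ones, except with probability $2e^{-cW}$. A union bound finishes the proof. □

## Appendix C: Proof of Theorem 4

Start from the network of Theorem 3 with two parents, three children, fidelity $3/4$, and $\tau=2$. On the inputs $s_x$, each vertex $w$ has an input bit $b_w$ and a skipped value drawn from a law $p_{b_w}$. Each probe is drawn from a table applied to at most two skipped values. All these laws are strictly positive, and they come from a finite list that does not depend on $n$ or $\theta$.

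We simulate this network exactly with binary variables of fidelity $\rho$. Such a variable may equal 1 with any probability in $I=[(1-\rho)/2,(1+\rho)/2]$.

*Randomness.* Let $0<p<1$ and $J=\lceil1/\rho\rceil$. The interval $J\cdot I$ has length at least 1. For large $j$ we can therefore write $2^jp=i+Jp'$, with $p'\in I$ and an integer $0\le i\le2^j-J$. So a coin of bias $p$ is a function of $j$ fair bits and one bit of bias $p'$. It follows that any distribution on a finite set can be generated exactly from finitely many parentless variables. We give each vertex and probe private variables of this kind for *every* law it might need, so that their biases do not depend on $\theta$.

*Skipped values.* Store $b_w$ in a parentless fair variable with an odd number $t$ of children, each a noisy copy of it. Their majority differs from $b_w$ with probability $\xi$, which tends to 0 as $t$ grows. By strict positivity, for large $t$ there are distributions $p'_0,p'_1$ with

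$$(1-\xi)p'_b+\xi p'_{1-b}=p_b\qquad(b=0,1).$$

Selecting a sample of $p'_0$ or $p'_1$ according to the majority gives exactly the law $p_{b_w}$. This sample is a function of a bounded number of bits of the skipped state.

*Probes.* Represent a probe value in binary, repeating each digit $t$ times. Noise followed by majority decoding is a channel $V$ that tends to the identity as $t$ grows. For large $t$, each probe table $T_i$ can be written as $T_i'V$ with $T_i'$ stochastic, again by strict positivity. Let the clean code bits represent a value drawn from $T'_i$. Each code bit has a bounded number of parents.

The joint law of the observed code bits is a fixed linear image of the joint law of the original probes, so it depends only on $\Pi(x)$. Majority decoding recovers the original law exactly, so the two possible laws remain at distance at least $9/10$. All other observed variables are independent of the code bits, with a law that depends on neither $x$ nor $\theta$. The degrees are bounded and the size grows by a constant factor. Lemma 1 now applies as before. □

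## Appendix D: Proof of Theorem 6

### D.1 Upper bound

Take $\ell$ as in Algorithm 1, and let $\alpha=\epsilon(\rho/2)^\ell/(72n)$. We first learn the marginals of *all* sets $A$ of at most $\ell$ variables, using the consistency test of Strehl et al. (2007). Each such marginal depends on the action and an unknown set $I_A$ of at most $D^2\ell$ state variables.

A cell now consists of an action, a set of at most $2D^2\ell$ state variables, and values for them. The learner says $\perp$ until every cell matching the input holds $t_0$ observations. As in Problem 1, some $t_0=(n/\epsilon)^{O(1)}\ln(2m/\delta)$ ensures the following with probability $1-\delta$: for every $A$, each full cell whose variables include $I_A$ has an $\alpha$-accurate empirical marginal on $A$. There are $m\,n^{O(\ell)}$ cells, which gives the stated bound.

At the current input, call a set $I$ of at most $D^2\ell$ variables *plausible* for $A$ if the cells for $I$ and $I\cup I'$ give marginals on $A$ within $2\alpha$ of each other, for every $I'$ of size at most $D^2\ell$. The set $I_A$ is plausible. Taking $I'=I_A$ shows that every plausible set gives a $3\alpha$-accurate estimate. The learner predicts the distribution $Q$ of any model, of any structure, whose marginals are within $3\alpha$ of these estimates.

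Define $\bar P$ and $\bar Q$ as in the proof of Theorem 1. Inverting the noise gives

$$|\bar P_A-\bar Q_A|\le6\alpha(2/\rho)^\ell=\frac\epsilon{12n}\qquad(|A|\le\ell).$$

Use the same clean set $S$ for both models. By Lemma 2, except with probability $\epsilon/2$, the components $A$ of $S$ under the true structure and its components $A'$ under the predicted structure all have size at most $\ell$. In that case,

$$\bar P_S=\bigotimes_A\bar P_A\approx\bigotimes_A\bar Q_A=\bigotimes_{A,A'}\bar Q_{A\cap A'}\approx\bigotimes_{A,A'}\bar P_{A\cap A'}=\bigotimes_{A'}\bar P_{A'}\approx\bigotimes_{A'}\bar Q_{A'}=\bar Q_S .$$

Each approximation changes at most $n$ factors and costs at most $\epsilon/12$. Hence $|P-Q|\le3\epsilon/4$.

### D.2 Lower bound

Let $q=\lfloor\sqrt{n/3}\rfloor$ and $\ell=\lfloor\ln n/(16\ln(1/\rho))\rfloor$. A value consists of a key bit, which is always fresh and fair, and a message bit. A password is an $\ell$-element set $\theta=\{\theta_1<\dots<\theta_\ell\}\subseteq[q]$.

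The network consists of $q$ disjoint copies of the following gadget:

- variables $z_1,\dots,z_q$, which are parentless and uniform;
- variables $v_1,\dots,v_\ell$, where the clean message of $v_i$ is 0 if $z_{\theta_i}$ has message 1, and a fair coin otherwise;
- variables $y_1,\dots,y_\ell$, where the clean message of $y_i$ is the XOR of the keys of $v_{i-1}$ and $v_i$ and the message of $v_i$, with indices modulo $\ell$.

For large $n$ there are at most $n$ variables, and we pad as before. Each variable has at most two parents and two children.

For an $\ell$-element set $x$, let $s_x$ give $z_i$ the message 1 exactly when $i\in x$, in every copy. After two steps, the messages of $y_1,\dots,y_\ell$ in each copy are uniform given their parity. The parity is fair if $x\ne\theta$, and is even with probability $(1+\rho^{2\ell})/2$ if $x=\theta$. Everything else observed is independent of these messages, with a law that depends on neither $x$ nor $\theta$.

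Since $q\rho^{4\ell}\ge qn^{-1/4}\to\infty$, counting the even parities distinguishes the two cases with probability tending to 1. Lemma 1 applies with $J=\binom q\ell=n^{\Omega(\ln n)}$. □
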